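# The Minimax Regret of Multi-Armed Bandits with Slowly Changing Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret in adversarial multi-armed bandits with expert advice depends on how often the advice changes. Consider $K$ arms, $N\ge K^2$ experts, $T$ rounds, an oblivious adversary, and advice that is constant on each of $S\ge \ln N/\ln K$ intervals. We show that the minimax regret is

$$\Theta\left(\min\left\{T,\ \sqrt{\frac{KT\ln N}{\ln\left(2+\frac{K\ln N}{S}\right)}}\right\}\right).$$

Thus the rate $\sqrt{KT\ln N/\ln K}$ conjectured by Seldin and Lugosi (2016), though false in general, is correct for $S\le K^{1-\delta}\ln N$ with any fixed $\delta>0$. For $S\le K\ln N/\ln^3T$ the upper bound holds against any expert that switches arms fewer than $S$ times, whatever the other experts do.

## 1. Introduction

In the bandit problem with expert advice (Auer et al., 2002) a forecaster repeatedly chooses one of $K$ arms after seeing the recommendations of $N$ experts. It observes only the loss of the chosen arm and competes with the best expert over $T$ rounds.

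The EXP4 algorithm has regret $O(\sqrt{KT\ln N})$ (Auer et al., 2002), and Kale (2014) replaced $\ln N$ by $\ln(N/K)$ for $N\geq 2K$. If the best expert switches arms fewer than $S$ times, one may instead ignore the advice and run EXP3.S, whose regret is $O(\sqrt{KTS\ln(KT)})$ (Auer et al., 2002). For $N\ge K^2$ and $S\ge\ln N$, neither result improves on the order of the EXP4 bound.

As for lower bounds, Seldin and Lugosi (2016) obtained $\Omega(\sqrt{KT\ln N/\ln K})$ by concatenating $\ln N/\ln K$ bandit games, and conjectured that this rate is optimal. After results for restricted forecasters (Ito, 2024; Cesa-Bianchi et al., 2024), Chase et al. (2025) refuted the conjecture by matching Kale's bound with an adaptive adversary. Their advice is revised in every round, whereas the advice of Seldin and Lugosi hardly ever changes. How often must the experts change their minds for the conjecture to fail?

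We answer this question and find the whole trade-off. The conjectured rate persists while $S$ grows by a factor of almost $K$ beyond its value in the original construction. In this range our forecaster improves on EXP4 by a factor of $\sqrt{\ln K}$. The full EXP4 rate is reached at $S\asymp K\ln N$.

The lower bound hides the best arm of each game among decoys. The upper bound replaces the many small updates of EXP4 by a few large ones. A branching process flags an arm with probability roughly proportional to its advantage over a default strategy, and the experts behind a flagged arm receive a large multiplicative reward.

The closest technique is that of Zhang (2026), who exploits obliviousness by running randomized challengers against a main learner on separate rounds, at the price of logarithmic factors. We also use the transition law of Feller's (1951) diffusion, a random threshold as in the sparse vector technique (Dwork and Roth, 2014), and repeated improvement of a baseline in the spirit of Peng and Zhang (2023).

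## 2. Problem Setting

Let $K,N,T\ge2$. Before the game the adversary fixes losses $x_t^a\in\{0,1\}$ and advice $e_{h,t}\in\{1,\dots,K\}$. In round $t$ the forecaster sees $(e_{1,t},\dots,e_{N,t})$, draws an arm $A_t$, and observes $x_t^{A_t}$. Its regret against expert $h$ is

$$\mathrm{Reg}(h)=\mathbb E\left[\sum_{t=1}^Tx_t^{A_t}\right]-\sum_{t=1}^Tx_t^{e_{h,t}}.$$

For an integer $1\le S\le T$ let $R_S=\inf_A\sup_{x,e}\max_h\mathrm{Reg}(h)$, where the supremum is restricted to advice vectors that change at most $S-1$ times. The losses are unrestricted. The forecaster knows $S$, but not the times of the changes. We write

$$z=\frac{K\ln N}{S},\qquad \omega=\sqrt{\frac{K\ln N}{\ln(2+z)}}.$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. Main Results

**Theorem 1** *Assume that $N\ge K^2$. Then for all $1\le S\le T$,*

$$c\min\left\{T,\sqrt{KTS},\,\omega\sqrt T\right\}\le R_S\le C\min\left\{T,\sqrt{KTS},\,\omega\sqrt T\right\}.$$

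*The upper bound holds for every $N\ge2$.*

For $S\ge\ln N/\ln K$ the term $\sqrt{KTS}$ can be dropped at the cost of a constant. The next theorem allows the advice vector to change in every round.

**Theorem 2** *Assume that $\ln N/\ln K\le S\le K\ln N/\ln^3T$. There is a forecaster such that, for arbitrary losses and advice, $\mathrm{Reg}(h)\le C\omega\sqrt T$ for every expert $h$ that switches arms at most $S-1$ times.*

By Theorem 1 this is optimal when $N\ge K^2$ and $T\ge\omega^2$.

## 4. Proof of the Main Results

We use two known results.

**Theorem 3 (Seldin and Lugosi, 2016)** *Let $N=K^M$, let $M$ divide $T$, and let $T/M>K/(4\ln(4/3))$. Then the minimax regret is at least $0.13\sqrt{KTM}$, even for advice that is constant on each of $M$ equal intervals.*

**Theorem 4 (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 4.2)** *In a game of at most $T$ rounds, EXP4 has regret at most $\sqrt{2KT\ln N}$ against every expert.*

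### 4.1 The lower bound

Put $c_0=48^{-2}$ and $\rho=c_0/\max\{1,z\}$.

Suppose first that $\rho K<1$. Then $\ln(2+z)\ge c\ln K$, so it suffices to prove $R_S\ge c\min\{T,\sqrt{KTM}\}$ for $M=\min\{S,\lfloor\ln N/\ln K\rfloor\}$. If $T\ge K$, apply Theorem 3 with $M'=\min\{M,\lfloor T/K\rfloor\}$ intervals of length $\lfloor T/M'\rfloor$. If $T<K$, apply it with $T$ arms and one interval. Surplus experts are duplicates, surplus arms have loss 1, and surplus rounds have loss 0.

Now let $\rho K\ge1$. We use $S$ blocks of length $\tau=\lfloor T/S\rfloor$ and, for a small constant $c_1\le1$, set

$$\varepsilon^2=\min\left\{\frac1{16},\ \frac{c_1K\ln N}{T\ln(e/\rho)}\right\}.$$

The instance will be random, so we may assume that the forecaster is deterministic.

*One block.* Under $Q_0$ each arm is *good* independently with probability $\rho$. Given the set $G$ of good arms, the losses are independent, with mean $1/2-\varepsilon$ on $G$ and $1/2$ elsewhere. Let $Q_a=Q_0(\cdot\mid a\in G)$. The likelihood ratio $\lambda_a$ of the observations under $Q_a$ and $Q_0$ is at most $1/\rho$.

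Let $T_a$ be the number of pulls of $a$. Convexity of relative entropy, applied to the mixture over $G$, and the chain rule give

$$H_a:=\mathbb E_{Q_0}(\sqrt{\lambda_a}-1)^2\le\mathbb E_{Q_0}\ln(1/\lambda_a)\le3\varepsilon^2\,\mathbb E_{Q_0}T_a.$$

Since $\lambda\ln\lambda-\lambda+1\le C(1+\ln^+\lambda)(\sqrt\lambda-1)^2$, it follows that

$$\sum_a\mathbb E_{Q_a}\ln\lambda_a\le C\varepsilon^2\tau\ln(e/\rho).\tag{1}$$

Let $U$ be the number of pulls of good arms. From $\lambda\le2+2(\sqrt\lambda-1)^2$ and $\varepsilon^2\tau\le z$ we get

$$\mathbb E_{Q_0}U=\rho\sum_a\mathbb E_{Q_0}[\lambda_aT_a]\le2\rho\tau\Big(1+\sum_aH_a\Big)\le8c_0\tau.$$

As $U\le\tau$ and $\mathbb E_{Q_0}|G|^2\le2\rho^2K^2$, the Cauchy–Schwarz inequality yields

$$\sum_a\mathbb E_{Q_a}U=\rho^{-1}\mathbb E_{Q_0}\big[U|G|\big]\le4\sqrt{c_0}\,K\tau=K\tau/12.\tag{2}$$

*Linking the blocks.* In each block every expert recommends a fresh, independent, uniformly random arm. Under $P_0$ the blocks independently follow $Q_0$. Under $P_h$ each block follows $Q_a$, where $a$ is the arm of $h$. Let $\Lambda_j(h)$ be the likelihood ratio of $P_h$ to $P_0$ on the observations of the first $j$ blocks.

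Call $h$ *hidden* in block $j$ if $\Lambda_i(h)<N^{1/4}$ for all $i<j$. Let $\mu_j(a)$ be the sum of $\Lambda_{j-1}(h)/N$ over the hidden experts that recommend $a$ in block $j$. Each summand is at most $\eta=K^{-3/2}$. The total $\bar\mu_j=\sum_a\mu_j(a)$ is determined by the past and has $P_0$-mean at most 1. Given the past, $\mathbb Ee^{\mu_j(a)/\eta}\le e^{2\bar\mu_j/(K\eta)}$. Hence, by Jensen's inequality,

$$\mathbb E_{P_0}\max_a\mu_j(a)\le\eta\ln K+2/K\le3/K.\tag{3}$$

Draw $h$ uniformly and generate the game from $P_h$. For any quantity $W$ in block $j$,

$$\mathbb E\big[W\mathbf 1\{h\text{ hidden in block }j\}\big]=\mathbb E_{P_0}\sum_a\mu_j(a)\,\mathbb E_{Q_a}W,$$

where the inner expectation is conditional on the past and the advice. By (2) and (3), the expected number of good pulls made while $h$ is hidden is at most $S\tau/4$.

Let $\Lambda^*$ be the likelihood ratio of $h$ after the last block in which it is hidden. By (1) and (3), $\mathbb E\ln\Lambda^*\le Cc_1\ln N$. The negative part of a log-likelihood ratio has mean at most $1/e$, and $N\ge K^2\ge48^4$. So for small $c_1$ we have $\mathbb P(\Lambda^*\ge N^{1/4})\le1/4$.

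In expectation, therefore, at most half of the $S\tau$ pulls are good. The arm of $h$ is always good, so $R_S\ge\varepsilon S\tau/2\ge c\min\{T,\omega\sqrt T\}$. ■

### 4.2 Recovering a fraction of the advantage suffices

A *procedure* is a forecaster that in each round also receives a distribution $b_t$ on the arms, called its *default*. Put $\Delta_t(a)=\langle b_t,x_t\rangle-x_t^a$. The *advantage* of an arm or expert on a set of rounds is the sum of the corresponding values of $\Delta_t$. The *gain* of the procedure is $\Gamma=\mathbb E\sum_t\Delta_t(A_t)$. All guarantees refer to an input (defaults, advice, and losses) that is fixed in advance.

Procedures may *share* the rounds. Each round is then assigned independently at random to one of them, and only the owner plays and updates its state. The *proposal* of a procedure is the conditional law of the arm it would play if it owned the current round. We repeatedly use two facts.

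* Suppose the default of each procedure is computed from the states of the preceding ones. Given the assignment and the randomness of its predecessors, each procedure then has a fixed input.
* Suppose a procedure owns each round with probability $f$, and $W_t\in[-1,1]$ is determined before round $t$ is assigned. Then the sum of $W_t$ over its rounds differs from $f\sum_tW_t$ by a martingale with increments bounded by 1.

**Lemma 5** *Fix a class of pairs (advice sequence, expert $h$) that is closed under deleting rounds, and let $C_0\ge2$ and $D\ge1$. Suppose that for every $T'\le T$ there is a procedure for which the total advantage $X_h$ of $h$ satisfies*

$$X_h\le C_0\Gamma+D\sqrt{T'}\tag{4}$$

*on all inputs from the class with at most $T'$ rounds. Then some forecaster has $\mathrm{Reg}(h)\le C'D\sqrt T$ on the class, where $C'$ depends only on $C_0$.*

**Proof.** Let $\phi=\sqrt{1-1/C_0}$, and let $J$ be the least integer with $\phi^JT\le1$. Procedures $J,J-1,\dots,0$ share the rounds with probabilities proportional to $\phi^j$. Procedure $J$ has arm 1 as its default, and procedure $j<J$ has the proposal of procedure $j+1$. Procedure $j$ is tuned for $T_j=\lceil\phi^jT\rceil\le2\phi^jT$ rounds and follows its default in any surplus rounds. The expected surplus is at most $\sqrt{T_j}$.

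Let $r_j$ be the expected regret against $h$ on the rounds of procedure $j$. The expected advantage of $h$ on those rounds equals $r_{j+1}/\phi$ for $j<J$, and is at most 1 for $j=J$. Regret is advantage minus gain, so (4) gives

$$r_j\le\phi\, r_{j+1}+3D\sqrt{T_j},\qquad r_{J+1}:=0.$$

Thus $\sum_jr_j\le3D(1-\phi)^{-1}\sum_j\sqrt{T_j}\le C'D\sqrt T$. ■

### 4.3 Scouts

Fix an integer $\tau$, a number $s\in[2,\sqrt\tau]$, and a positive distribution $p$ on the arms. Put

$$n=\sqrt\tau,\qquad\gamma=\frac sn,\qquad d=1-\frac{1+\gamma}{8n},\qquad\alpha_a=\frac{sp_a}{32},\qquad B_a=\frac n{sp_a}.$$

A *scout* is a procedure that works in epochs. It keeps masses $y_a\ge0$ with total $Y$. Below, $\mathrm{Gamma}(\alpha)$ has shape $\alpha$ and scale 1, and all draws are independent.

1. An epoch begins with $y_a=(n/s)\,\mathrm{Gamma}(\alpha_a)$ and with a margin $V$ of density $8v/n^2$ on $(0,n/2)$.
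2. In each round the scout tests at most one arm, choosing $a$ with probability $y_a/(4n)$. If it tests none, it plays from the default. A test tosses a fair coin. On heads it plays $a$, and $a$ *wins* if the loss is 0. On tails it plays from the default, and $a$ wins if the loss is 1.
3. For each arm it computes $y_a'=dy_a+\mathbf 1\{a\text{ wins}\}$ and replaces $y_a$ by $y_a''=n^{-1}\mathrm{Gamma}\big(\alpha_a+\mathrm{Poisson}(ny_a')\big)$.
4. Whenever $Y\ge n-V$ after step 1 or step 3, it *flags* the $\min\{K,\lfloor n/V\rfloor\}$ arms of largest mass and begins a new epoch.

Arm $a$ wins with probability $y_a(1+\Delta_t(a))/(8n)$. By the *history* we mean everything that has happened, except for the margins of epochs that are still running.

**Lemma 6** *Fix an arm $a$, the history, and the input for the next rounds, at most $\tau$ in number. Consider an epoch that is either about to begin, in which case put $\ell=\ln(es)$, or already running, in which case put $\ell=\ln(e\tau)$. Let $Z$ be the sum of $\Delta_t(a)-\gamma$ over those of the next rounds that belong to this epoch. Then*

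$$\mathbb E\min\{Z^+,B_a\}\le Cn\ell+CB_a\,\mathbb P(\text{the epoch flags }a\text{ by the end of these rounds}).$$

**Proof.** Drop the index $a$, number the rounds from 1, and put $Z_u=\sum_{t\le u}(\Delta_t-\gamma)$.

*Conditioning on the other arms.* Ignore step 4. The masses and wins of the other arms form a Markov chain that does not depend on the mass $y$ of $a$. Run this chain until its total mass reaches $n$ or the rounds run out, and let $\mathcal G$ be its trajectory. Let $\pi_t\le1/4$ be the probability, given the past, that another arm wins round $t$. Given $\mathcal G$, and as long as $y<n$, arm $a$ wins with probability $w_ty$, where

$$w_t=\frac{(1+\Delta_t)\xi_t}{8n}\le\frac1{3n},\qquad\xi_t=\frac{\mathbf 1\{\text{no other arm wins}\}}{1-\pi_t}.$$

Let $\Xi$ be the maximal absolute value of the martingale $\sum_t(1+\Delta_t)(\xi_t-1)$. Doob's inequality gives $\mathbb E\Xi\le Cn$.

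*Growth of the mass.* Let $E_u$ be the event that $y_0,\dots,y_u<n$. First take a new epoch, and set $\beta_u=\beta_0\prod_{t\le u}(d+w_t)$ with $\beta_0=n/s$. We claim that for all $\lambda>0$,

$$\mathbb E[e^{-\lambda y_u}\mathbf 1_{E_u}\mid\mathcal G]\le(\beta_u\lambda)^{-\alpha/2},\qquad\mathbb E[\lambda y_ue^{-\lambda y_u}\mathbf 1_{E_u}\mid\mathcal G]\le\alpha.\tag{5}$$

For $u=0$ both bounds follow from the Laplace transform $(1+\beta_0\lambda)^{-\alpha}$. For the induction step put $r=1+\lambda/n$, $\mu=\lambda/r$, and $\mu'=\mu d+w(1-e^{-\mu})$. The Poisson–Gamma step has an explicit transform. The transform and its derivative give

$$\mathbb E[e^{-\lambda y''}\mid y']=r^{-\alpha}e^{-\mu y'},\qquad\mathbb E[\lambda y''e^{-\lambda y''}\mid y']\le\alpha\Big(1-\frac1r\Big)+\frac{\mu y'e^{-\mu y'}}r.$$

For the step from $y$ to $y'$, the inequalities $wy\le1/2$ and $\mu e^{-\mu/2}\le1-e^{-\mu}$ give

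$$\mathbb E[e^{-\mu y'}\mid y]\le e^{-\mu'y},\qquad\mathbb E[\mu y'e^{-\mu y'}\mid y]\le\mu(d+we^{-\mu/2})ye^{-\mu'y}\le\mu'ye^{-\mu'y}.$$

Since $w/d\le1/n$, we also have $\mu'\ge\mu\big(d+w/(1+\mu)\big)\ge(d+w)\lambda/r^2$. The induction hypothesis at $\mu'$ now proves (5).

For a running epoch, note that the transitions of $y$ are stochastically monotone. To bound $\mathbb P(E_u\mid\mathcal G)$ from above we may therefore take $y_0=0$. Then $y_1=\mathrm{Gamma}(\alpha)/n$, and (5) holds for $u\ge1$ with $\beta_0=1/(2n)$.

Take $\lambda=1/n$ and $\chi=(\alpha/2)\ln(\beta_u/n)$. On $[0,1]$ we have $1\le(1+2x)e^{-x}$ and $1\le e^{1-x}$. So (5) gives $\mathbb P(E_u\mid\mathcal G)\le\min\{e^{-\chi}+2\alpha,\ e^{1-\chi}\}$. Considering $\chi\le2$ and $\chi>2$ separately, we obtain

$$\mathbb P(E_u^c\mid\mathcal G)\ge\tfrac14\min\{1,\chi-8\alpha\}.$$

As $|d+w_t-1|\le1/(4n)$, the inequality $\ln(1+x)\ge x-x^2$ gives $\ln(\beta_u/n)\ge(Z_u-\Xi)/(8n)-\ell$. Together with $\alpha/n=1/(32B)$, this yields

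$$\min\{Z_u^+,B\}\le\Xi+Cn\ell+CB\,\mathbb P(E_u^c\mid\mathcal G),\tag{6}$$

which is trivial for $u=0$.

*The margin.* Let $\sigma(v)$ be the first time at which the other arms have total mass at least $n-v$, or infinity if there is none. Let $Z^*(v)=\max_{u<\sigma(v)}Z_u^+$, with $\max\emptyset=0$.

Suppose that $y$ reaches $n$ before time $\sigma(2V)$. Then the actual epoch ends while the other arms have total mass below $n-2V$. At that moment $y>V$, and fewer than $n/V-2$ other arms have mass at least $V$. So $a$ is flagged. Applying (6) at the maximizing $u$, which depends only on $\mathcal G$ and $V$, we get

$$\mathbb E\min\{Z^*(2V),B\}\le Cn\ell+CB\,\mathbb P(a\text{ is flagged}).$$

The history reveals only an upper bound on $V$. Hence $V$ is independent of $\mathcal G$ and has density proportional to $v$ on some interval $(0,v_1)$. This density is at most four times the density of $2V$. Finally, the actual epoch ends by time $\sigma(V)$, so $Z^+\le Z^*(V)+1$. The lemma follows. ■

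### 4.4 A team of scouts

Each epoch costs about $n\ln s$ in Lemma 6, but earns the scout only about $n$. To close this gap we chain $L=\lceil\ln(es)\rceil$ scouts, so that each benefits from the profits of its predecessors. Note that $L^2\le Cs$.

Let $\Phi(Y)=((Y-n/4)^+)^2/(2n)$ and $b_t^0=b_t$. Scout $i$ owns each round with probability $1/(2L)$ and has default $b_t^{i-1}$. If its total mass is $Y_t^i$ and its proposal is $q_t^i$, we set

$$b_t^i=b_t^{i-1}+\Phi'(Y_t^i)\,(q_t^i-b_t^{i-1}).$$

This is a distribution because $0\le\Phi'(Y_t^i)\le1$. In the rounds that no scout owns, the team plays from $b_t^L$.

**Lemma 7** *Run a new team on a block of at most $\tau$ rounds. Let $\Gamma$ be its gain and $F$ its number of flags. Let $I_1,\dots,I_m$ be disjoint intervals of the block, and let $X_j$ be the advantage of an arm $a_j$ on $I_j$. Assume one of the following.*

*(a) $m=1$, $I_1$ is the whole block including its initialization, and $a_1$ is fixed.*

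*(b) $L\ln(e\tau)\le s$, and the history before each round determines whether an interval starts in that round and, if so, its arm and its end.*

*Then $\Gamma\ge-Csn$ and, for an absolute constant $C_1\ge1$,*

$$\mathbb E\Big[\sum_j\min\{X_j,B_{a_j}\}+nF\Big]\le C_1\Gamma+Csn(1+\mathbb Em)+C\,\mathbb E\sum_jB_{a_j}\mathbf 1\{a_j\text{ is flagged during }I_j\}.$$

**Proof.** *Profits.* Consider one scout, and let $g_t=\sum_ay_a\Delta_t(a)/(8n)$ be the advantage of its proposal over its own default. A round that it owns changes $Y$ by an amount $\delta$ with conditional moments

$$\mathbb E\delta=g_t-\frac\gamma{8n}\Big(Y-\frac n4\Big),\qquad\mathbb E\delta^2\le C.$$

Completed epochs end with $Y>n/2$, while initial totals have mean $n/32$ and variance $n^2/(32s)$. Summing the increments shows that the gains of the scouts over their own defaults add up to at least $-Ln-\gamma\tau\ge-Csn$. Moreover, since $\Phi'$ vanishes below $n/4$,

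$$\Phi(Y+\delta)-\Phi(Y)\le\Phi'(Y)g_t+\Phi'(Y)(\delta-\mathbb E\delta)+\frac{\delta^2}{2n}.\tag{7}$$

For an interval $J$ define

$$G_i(J)=\sum_{t\in J}\langle b_t-b_t^i,x_t\rangle,\qquad\bar G(J)=\frac1{2L}\sum_{i=0}^{L-1}G_i(J),$$

so that $G_i(J)-G_{i-1}(J)=\sum_{t\in J}\Phi'(Y_t^i)g_t^i$. Let $\nu(J)$ count the epochs begun during $J$, and let $\Theta(J)$ be the sum of $\Phi$ over their initial totals. We omit $J$ when it is the whole block including its initialization. Since $\mathbb E[n/V]=4$, Wald's identity gives

$$\mathbb EF\le4\,\mathbb E\nu,\qquad\mathbb E\Theta\le\frac{n\,\mathbb E\nu}{64s}.$$

Let $J$ start at a stopping time. Sum (7) over the rounds of each scout in $J$, noting that completed epochs end with $\Phi\ge n/32$, and pass from owned rounds to all rounds. This gives

$$\bar G(J)\ge-L\big(\Theta(J)+\mathcal E(J)\big),\qquad G_L(J)\ge2L\Big(\frac{n\nu(J)}{32}-\Theta(J)-\mathcal E(J)\Big).\tag{8}$$

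Here $\mathcal E(J)\ge0$ collects, for each scout, boundary terms of size at most $2n$, the terms $\delta^2/(2n)$, and the maximal absolute values of two martingales. By Doob's inequality its conditional mean at the start of $J$ is at most $CLn$.

Apply the first inequality in (8) to the intervals $I_j$ and to the $m+1$ gaps around them:

$$\mathbb E\sum_j\bar G(I_j)^+\le\mathbb E\bar G+L\,\mathbb E\Theta+Csn(1+\mathbb Em).$$

The gain of the team satisfies $\Gamma\ge\mathbb E\bar G+\frac12\mathbb EG_L-Csn$. Using the second inequality in (8) for the whole block, and $s\ge2$, we conclude that

$$\mathbb E\sum_j\bar G(I_j)^+ +\frac{Ln}{64}\,\mathbb E\nu\le\Gamma+Csn(1+\mathbb Em).\tag{9}$$

Taking no intervals gives $\Gamma\ge-Csn$.

*Flags.* Condition on the history at the start of $I_j$, and write $a=a_j$ and $B=B_a$. List the epochs that are running at that time or begin during $I_j$: first those of scout 1, then those of scout 2, and so on. Given the assignment of rounds and the earlier epochs in this list, each epoch has a fixed input. Let $Z_{(k)}$ be the variable of Lemma 6 for the $k$th epoch, restricted to $I_j$.

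Apply Lemma 6 to each epoch on the event that no earlier epoch in the list has flagged $a$. The resulting flag probabilities refer to disjoint events. In case (b) the $L$ running epochs cost at most $CLn\ln(e\tau)\le Csn$, and in case (a) there are none. Bounding the minimum by $B$ when $a$ is flagged, we get

$$\mathbb E\min\Big\{\sum_kZ_{(k)},B\Big\}\le CLn\,\mathbb E\nu(I_j)+Csn+CB\,\mathbb P(a\text{ is flagged during }I_j).$$

Up to a martingale term of mean absolute value at most $Cn$, we have $\sum_kZ_{(k)}\ge X_j/2-\bar G(I_j)-sn$. So $\min\{X_j/2,B\}$ satisfies the same bound with $\mathbb E\bar G(I_j)^+$ added. Summing over $j$ and using (9) and $\mathbb EF\le4\mathbb E\nu$ completes the proof. ■

### 4.5 The upper bound in Theorem 1

Advantages above $B_a$ are handled by a variant of INF (Audibert and Bubeck, 2010) with an unbalanced guarantee of the kind studied by Lattimore (2015).

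**Lemma 8** *For any positive numbers $B_i$ there is a bandit algorithm whose regret against action $i$ in at most $\tau$ rounds is at most $B_i+3\tau\sum_j1/B_j$.*

**Proof.** Let $\hat x_i$ be the importance-weighted loss estimate of the current round, and let $\hat L_i$ be the sum of the earlier estimates. With $k_t=2(\tau-t)+3$, define

$$\Psi_t=\min_v\Big\{v+\sum_i\frac{k_t}{d_i}\Big\},\qquad d_i=B_i+\hat L_i+v>0.$$

At the minimizer the numbers $q_i=k_t/d_i^2$ sum to one, so $d_i\ge1$. The algorithm plays from $q$. The inequality $\frac1{d+x}\le\frac1d-\frac x{d^2}+\frac{x^2}{d^3}$ and Jensen's inequality give

$$\mathbb E\frac{k_t}{d_i+\hat x_i}\le\frac{k_t}{d_i}-q_ix_t^i+\frac1{d_i},\qquad\mathbb E\frac2{d_i+\hat x_i}\ge\frac1{d_i}.$$

Hence, given the past, $\mathbb E\Psi_{t+1}\le\Psi_t-\langle q,x_t\rangle$. The claim follows because $\Psi_1\le3\tau\sum_j1/B_j$ and the final potential is at least $-B_i-\hat L_i$. ■

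The bound $R_S\le T$ is trivial. For the bound $C\sqrt{KTS}$, cut the game at the changes of advice and at the multiples of $\tau=\lceil T/S\rceil$. Apply Lemma 8 with $B_i=\sqrt{K\tau}$ to each of the at most $2S$ blocks.

It remains to prove the bound $C\omega\sqrt T$. The following choices also serve for Theorem 2. Let $c_2$ be a small constant, and then let $z_0$ be a large one. For $z\le z_0$ we use Theorem 4. For $z>z_0$ we put $s=\sqrt{c_2z/\ln z}$ and verify (4) with $D=C\omega$.

If $T'\le Ss^2$, following the default suffices. Otherwise put $\tau=\lceil T'/S\rceil$. Then $s\le n$ and

$$Ssn+\frac{Kn\ln N}{s\ln s}\le C\omega\sqrt{T'}.\tag{10}$$

Cut the input into at most $2S$ blocks as above. Keep weights on the experts, initially equal to 1. At the start of a block let $u_a$ be the fraction of the weight that recommends $a$, and put $p_a=(u_a+1/K)/2$. Share the block equally between a new team and the algorithm of Lemma 8. The latter uses the numbers $B_a$ and has an extra action, with $B_0=n/s$, that plays an arm drawn from the default.

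Let $a$ be the arm of $h$ in the block, and let $X$ be its advantage there. Given the earlier blocks, the second algorithm has gain $\Gamma_0\ge(X/2-B_a)^+-7sn$. The advantage on the team's rounds differs from $X/2$ by at most $n$ in mean absolute value. So Lemma 7(a) gives

$$X/2+n\,\mathbb EF\le C_1(\Gamma+\Gamma_0)+Csn+CB_a\,\mathbb P(a\text{ is flagged}).\tag{11}$$

After the block, for each flagged arm $a'$, multiply the weights of its experts by $1+s/(Kp_{a'})$. The total weight grows by a factor of at most $1+2sF/K$. Since $Kp_a\ge1/2$, concavity gives $\ln(1+s/(Kp_a))\ge\ln(1+2s)/(2Kp_a)$. Comparing the final weight of $h$ with the total weight, we obtain

$$\sum_{\text{blocks}}B_a\mathbf 1\{a\text{ is flagged}\}\le\frac{2Kn\ln N}{s\ln s}+\frac{4n}{\ln s}\sum_{\text{blocks}}F.$$

Sum (11) over the blocks. For large $z_0$ the last term above is absorbed by the left side of (11). By (10) this proves (4), and Lemma 5 completes the proof. ■

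### 4.6 Proof of Theorem 2

We keep $s$ and $\tau$ as above, take $p$ uniform, and write $B=Kn/s$ and $\kappa=\sqrt s$. The assumptions say that $\ln^3T\le z\le K\ln K$. For large $z_0$ they imply $L\ln(e\tau)\le s$ and $s^2\le c_2K$. In particular $sn\le c_2B$.

Cut the input into at most $S$ blocks at the multiples of $\tau$. Share the rounds equally between a team, renewed in each block, and one copy of EXP4. Denote their total gains by $\Gamma$ and $\Gamma_0$, and the total number of flags by $F$.

*Weights.* A *run* of an expert is a maximal interval on which its advice is constant. Its *cohort* in round $t$ consists of the experts that have agreed with it throughout its current run, up to and including round $t$. The expert is *light* if its cohort holds at most a fraction $\kappa/K$ of the total weight, and *heavy* otherwise.

Cohorts on the same arm are nested, so the light experts on any arm hold at most a fraction $\kappa/K$ of the weight. The heavy experts occupy at most $K/\kappa$ arms.

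All weights start at 1. If an arm is flagged at the end of a round, the light experts on it are *promoted*: their weights are multiplied by $\kappa$. Each flag increases the total weight by a factor of at most $1+s/K$. So the number $\Pi$ of promotions of $h$ satisfies

$$B\,\Pi\le\frac{2Kn\ln N}{s\ln s}+\frac{2nF}{\ln s}.\tag{12}$$

A light expert stays light until it is promoted or switches arms. Indeed, until then its cohort can only shrink, and no member of the cohort gains weight.

*Heavy rounds.* The actions of EXP4 are the default and the arms of the heavy experts. It has one expert that always follows the default. It also has a copy of each original expert, which follows the original when that is heavy and follows the default otherwise.

Given the assignment and the team's randomness, this input is fixed. There are at most $1+K/\kappa$ actions, and $c\ln z\le\kappa\le K$. By Theorem 4, $\Gamma_0\ge-C\omega\sqrt{T'}$, and the expected advantage of $h$ on its heavy rounds owned by EXP4 is at most $\Gamma_0+C\omega\sqrt{T'}$.

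*Light rounds.* Condition on the division of rounds between the team and EXP4, and consider only the team's rounds. The runs of $h$ and the blocks cut them into at most $2S$ segments.

Within a segment, start a *piece* at the first round, after the previous piece, in which $h$ is light. End the piece as soon as $h$ has advantage at least $B$ on one of its subintervals, or at the end of the segment. Let $I_j$ be a subinterval of the $j$th piece with the largest advantage $X_j\in[0,B+1]$, and discard it if it is empty. It is determined when the piece starts, so Lemma 7(b) applies in each block.

The total number of these intervals is at most $2S+\sum_j\min\{X_j,B\}/B$. If the arm of $h$ is flagged during $I_j$, then $h$ is promoted at least once in that piece. Sum Lemma 7 over the blocks and choose $c_2$ so small that $Csn\le B/2$. This gives

$$\mathbb E\Big[\frac12\sum_j\min\{X_j,B\}+nF\Big]\le C_1\Gamma+CSsn+CB\,\mathbb E\Pi.\tag{13}$$

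The light rounds of the $j$th piece form intervals, each of advantage at most $X_j$. Their number exceeds the number of promotions in the piece by at most one. So the advantage of $h$ on its light rounds owned by the team is at most

$$2\sum_j\min\{X_j,B\}+2B\,\Pi.$$

By (13), (12), and (10), the mean of this quantity is at most $4C_1\Gamma+C\omega\sqrt{T'}$. For large $z_0$ the term with $F$ in (12) is again absorbed.

Whether $h$ is light is determined before the round is assigned. Hence $X_h$ is twice the sum of the two expected advantages just bounded. Both $\Gamma$ and $\Gamma_0$ are at least $-C\omega\sqrt{T'}$, so

$$X_h\le8C_1(\Gamma+\Gamma_0)+C\omega\sqrt{T'}.$$

Deleting rounds does not increase the number of switches of $h$, and Lemma 5 completes the proof. ■

## 5. Discussion

For $N\ge K^2$, $T\ge K\ln N$, and $S\ge\ln N/\ln K$, the rate conjectured by Seldin and Lugosi is the minimax rate precisely when $\ln(2+K\ln N/S)$ is of order $\ln K$. Outside a polylogarithmic window of values of $S$, the same rate holds when only the best expert is required to be steady.

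That window is $K\ln N/\ln^3T<S<K\ln N$. There, for experts that switch at different times, EXP4 and our lower bound may differ by a factor of order $\sqrt{\ln\ln T}$. We expect that the restriction involving $\ln T$ in Theorem 2 can be removed. The dependence on $S$ for $K<N<K^2$ is also left open.

## References

Jean-Yves Audibert and Sébastien Bubeck. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research*, 11, 2010.

Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

Sébastien Bubeck and Nicolò Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5, 2012.

Nicolò Cesa-Bianchi, Khaled Eldowa, Emmanuel Esposito, and Julia Olkhovskaya. Improved regret bounds for bandits with expert advice. arXiv:2406.16802, 2024.

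Zachary Chase, Shinji Ito, and Idan Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

Cynthia Dwork and Aaron Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.

William Feller. Two singular diffusion problems. *Annals of Mathematics*, 54(1), 1951.

Shinji Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2024.

Satyen Kale. Multiarmed bandits with limited expert advice. In *Proceedings of the Conference on Learning Theory (COLT)*, 2014.

Tor Lattimore. The Pareto regret frontier for bandits. In *Advances in Neural Information Processing Systems (NIPS)*, 2015.

Binghui Peng and Fred Zhang. Online prediction in sub-linear space. In *Proceedings of the Symposium on Discrete Algorithms (SODA)*, 2023.

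Yevgeny Seldin and Gábor Lugosi. A lower bound for multi-armed bandits with expert advice. In *European Workshop on Reinforcement Learning (EWRL)*, 2016.

Mengxiao Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
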